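\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.6in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\YY}{\mathfrak{Y}}
\newcommand{\dep}{\mathfrak{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}_{\Ss}}
\newcommand{\Gam}{\Gamma^{\circ}_{\Ss}}
\newcommand{\reg}{\overline{\wp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\begin{document}

\title{A short proof of the universal representation\\ of statistical dependence}
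\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent What remains of a bivariate distribution once its margins are set aside? According to the main theorem of Geenens (2023), two distributions have the same dependence exactly when the ratio of their densities has the form $\alpha(x)\beta(y)$. The original proof carries one distribution to the margins of the other, using Farkas' lemma, a scaling theorem for integral kernels, the convergence of iterative proportional fitting and a compatibility criterion for conditional densities. Here we move both distributions, in opposite directions, until their margins meet. This takes one unconstrained minimisation, and nothing beyond Fubini's theorem and the completeness of $L_2$. The factorisation is obtained for all distributions dominated by a product measure, without the original regularity conditions. We also deduce the representation of dependence by generalised log-odds ratios, and show that its expression in an arbitrary basis requires a boundedness condition which the original argument uses tacitly.
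\end{abstract}

\section{Introduction}\label{sec:intro}

Statisticians have long held that rescaling the rows and columns of a contingency table does not change its association \citep{Yule12,Mosteller68}. The same principle underlies the local dependence function of \citet{Holland87}, the odds ratio function of \citet{Osius04} and recent work on discrete copulas \citep{GKM25,Lin26}. It is natural to ask for a converse: must two distributions with the same dependence be rescalings of each other? For $(2\times2)$-tables, an argument of this kind goes back to \citet{Edwards63}. \citet[Theorem 4.1]{Geenens23} answers the question positively for variables of any type and for supports which need not be rectangular, and bases a `universal' representation of dependence on that theorem.

His proof is long. An infinite-dimensional Farkas lemma determines which margins a given support admits. The scaling theorem of \citet{Nussbaum93} then provides a rescaling with those margins, and the convergence of iterative proportional fitting is invoked to argue that it has the initial dependence. The criterion of \citet{Arnold89} for compatible conditional densities concludes. One could replace part of this by the theory of $\mathcal I$-projections \citep{Csiszar75,RT93}. That route needs a finite-entropy assumption, a constrained minimisation, a duality argument and a closure theorem to reach the product form. In either case one solves the Schr\"odinger system, which asks for a rescaling with \emph{prescribed} margins. We know of no earlier proof in this generality which avoids it.

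Our observation is that the margins need not be prescribed. To compare two distributions, it suffices to rescale both to \emph{some} common pair of margins. Such a pair is given by the first-order condition of a simple convex problem, in which the product form holds by construction.

The ingredients have precedents. For finite tables, the convex problem is an instance of matrix balancing \citep{Osborne60,Eaves85}, and its objective is the exponential loss used in boosting \citep{Friedman00}. We obtain a minimiser from a parallelogram identity, as \citet{Csiszar75} did for relative entropy. Closure results such as our Lemma~\ref{lem:closed} are known from \citet{BL92} and \citet{RT93}. The truncation used for integrating a sum $a(x)+b(y)$ comes from optimal transport \citep{ST09}. What we add is the use of balancing in place of scaling, carried out on general spaces. None of these results is assumed below.

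Section~\ref{sec:heuristic} explains the idea on finite tables. Section~\ref{sec:dep} fixes the meaning of `dependence' and states three lemmas. Section~\ref{sec:universal} gives the main theorem and the resulting representation, with a correction to Theorem~4.2 of \citet{Geenens23}, and Section~\ref{sec:ccl} concludes. The proofs are in Appendix~\ref{app:proofs}; the first four make up the whole proof of the main theorem.

\section{Heuristic}\label{sec:heuristic}

Suppose that $\pi$ and $\pi^*$ have the same dependence. For a function $s(x,y)=a(x)+b(y)$, reweight $\pi$ by $e^{s}$ and $\pi^*$ by $e^{-s}$. Each operation is a rescaling of rows and columns, so the two new distributions still have the same dependence. If $s$ can be chosen so that they also have the same margins, nothing is left to tell them apart. Then $e^s\pi=e^{-s}\pi^*$, that is,
\[
\frac{\diff\pi^*}{\diff\pi}=e^{2a(x)}\,e^{2b(y)}.
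\]
The right $s$ is the one which makes the combined mass of $e^s\pi$ and $e^{-s}\pi^*$ as small as possible.

\begin{example}\label{ex:finite} {\bf Finite tables.} Let $(p_{xy})$ and $(p^*_{xy})$ be finite probability tables with the same set $\Ss$ of positive cells. On the vector space of arrays $s_{xy}=a_x+b_y$, $(x,y)\in\Ss$, consider
\[
J(s)=\sum_{(x,y)\in\Ss}\big(p_{xy}e^{s_{xy}}+p^*_{xy}e^{-s_{xy}}\big).
\]
Each term is at least $\min(p_{xy},p^*_{xy})\,e^{|s_{xy}|}$, so $J$ tends to infinity with $\|s\|$ and has a minimiser. Differentiating in $a_x$ and in $b_y$ gives
\[
\sum_y p_{xy}e^{s_{xy}}=\sum_y p^*_{xy}e^{-s_{xy}},\qquad
\sum_x p_{xy}e^{s_{xy}}=\sum_x p^*_{xy}e^{-s_{xy}}.
\]
The reweighted tables have equal margins, whatever the pattern of structural zeros. \qed
\end{example}

On general spaces, the only new point is the existence of the minimiser.

\section{Dependence and marginal reweighting}\label{sec:dep}

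\subsection{Framework}

Let $(\XX,\mathcal B_\XX,\mu_\XX)$ and $(\YY,\mathcal B_\YY,\mu_\YY)$ be finite measure spaces and $\mu=\mu_\XX\times\mu_\YY$. Write $\wp$ for the set of probability distributions $\pi\ll\mu$. Such a distribution has margins $\pi_X,\pi_Y$, a density $\varphi=\diff\pi/\diff\mu$ and a support $\Ss=\{\varphi>0\}$. Supports are identified up to $\mu$-null sets, as in \citet[Section 4.2]{Geenens23}. The marginal supports $\Ss_X,\Ss_Y$ are defined likewise, and starred symbols refer to a second distribution $\pi^*$. The measure with density $f$ with respect to $\pi$ is written $f\pi$. The original theorem is stated for a subclass $\reg\subseteq\wp$, recalled in Appendix~\ref{app:A}.

We write $\pi\sim\pi^*$ when
\begin{equation}\label{eqn:equiv}
\pi^*=\alpha\beta\,\pi\quad\text{for some measurable }\alpha:\XX\to(0,\infty),\ \beta:\YY\to(0,\infty).
\end{equation}
This is an equivalence relation. Requiring the factors to be positive and finite only almost everywhere gives the same relation.

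\subsection{Defining properties}

\citet[Definition 2.1]{Geenens23} defines dependence in words, as the information needed to single out a distribution among those with the same margins. Three properties, which he reads off that description, give it mathematical content. We take them as the definition.

\begin{definition}\label{def:dep} A {\bf notion of dependence} is a map $\pi\mapsto\dep(\pi)$, from $\wp$ to an arbitrary set, such that:
\begin{enumerate}
\item[\textup{(D1)}] if $\pi$ and $\pi^*$ have the same margins and $\dep(\pi)=\dep(\pi^*)$, then $\pi=\pi^*$;
\item[\textup{(D2)}] if $\pi^*=f\pi$, where $f$ is a positive function of $x$ alone or of $y$ alone, then $\dep(\pi)=\dep(\pi^*)$;
\item[\textup{(D3)}] if $\dep(\pi)=\dep(\pi^*)$, then $\Ss=\Ss^*$.
\end{enumerate}
\end{definition}

Property (D1) is the sufficiency required in his Definition~2.1. Property (D2) says that replacing one margin while keeping the corresponding conditional densities preserves dependence; this is his Fact~3.1, in the form of his equation (3.8). Property (D3) is his equation (3.6), by which the support is part of the dependence. The original proof uses all three. They are premises of the theorem, and Remark~\ref{rem:premises} shows that it fails if any one is dropped. The original proof also takes dependence to be preserved in the limit of iterative proportional fitting. We do not need this.

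The first lemma combines reweightings in $x$ and in $y$.

\begin{lemma}\label{lem:reweight} If $\pi\sim\pi^*$, then $\dep(\pi)=\dep(\pi^*)$ for every notion of dependence $\dep$.
\end{lemma}

\subsection{Additive functions}

For a measurable set $\Ss\subseteq\XX\times\YY$, let $\As$ be the vector space of measurable functions which equal $a(x)+b(y)$ $\mu$-a.e.\ on $\Ss$, for some measurable $a:\XX\to\R$ and $b:\YY\to\R$. No integrability is required. A sequence $a_n(x)+b_n(y)$ may converge although neither term does, but its limit is still additive.

\begin{lemma}\label{lem:closed} If $s_n\in\As$ and $s_n\to s$ $\mu$-a.e.\ on $\Ss$, with $s$ finite, then $s\in\As$.
\end{lemma}

\subsection{Balancing two distributions}

With this, Example~\ref{ex:finite} carries over to the general framework.

\begin{lemma}\label{lem:balance} If $\pi,\pi^*\in\wp$ have the same support $\Ss$, there is $s\in\As$ such that $e^{s}\pi$ and $e^{-s}\pi^*$ are finite measures with the same margins.
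\end{lemma}

\section{The representation of dependence}\label{sec:universal}

\subsection{Distributions with the same dependence}

The reasoning of Section~\ref{sec:heuristic} now gives the main result.

\begin{theorem}\label{thm:main} Let $\dep$ be a notion of dependence and $\pi,\pi^*\in\wp$. Then
\[
\dep(\pi)=\dep(\pi^*)\iff\pi\sim\pi^*.
\]
If moreover $\pi,\pi^*\in\reg$, the factors $\alpha$ and $\beta$ in \eqref{eqn:equiv} are essentially bounded away from $0$ and $\infty$ on $\Ss_X$ and $\Ss_Y$, respectively. In particular, $\alpha\in L_1(\pi_X)$ and $\beta\in L_1(\pi_Y)$.
\end{theorem}

This contains Theorem~4.1 of \citet{Geenens23}, including the integrability of the factors. The proof also works if (D1)--(D3) are granted only within $\reg$; see Appendix~\ref{app:A}. The theorem shows that there is at most one notion of dependence, up to a relabelling of its values. There is exactly one:

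\begin{proposition}\label{prop:exist} The map sending $\pi\in\wp$ to its equivalence class under $\sim$ is a notion of dependence.
\end{proposition}

\begin{remark}\label{rem:premises} Each premise is needed, already for $(2\times2)$-tables. The map $\dep(\pi)=\Ss$ violates only (D1), and $\dep(\pi)=\pi$ violates only (D2). For (D3), modify the map of Proposition~\ref{prop:exist} by giving one common value to all tables whose only zero is $p_{01}$ or $p_{10}$. Property (D2) is retained. So is (D1), because the margins of such a table determine $p_{10}-p_{01}$, hence the position of the zero, hence the table. The conclusion of Theorem~\ref{thm:main} fails for all three maps. \qed
\end{remark}

\subsection{A maximal invariant}

Let $\Gam$ be the space of finite signed measures $\gamma\ll\mu$ which are concentrated on $\Ss$ and have both margins equal to zero, with the total variation norm. For $\pi$ with support $\Ss$, put
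\[
\Delta_\pi(\gamma)=\int_\Ss\log\varphi\diff\gamma,\qquad\text{defined for }\gamma\in\Gam\text{ such that }\int_\Ss|\log\varphi|\diff|\gamma|<\infty.
\]
When $\gamma$ puts masses $+1,-1,+1,-1$ around the corners of a rectangle of cells, this is a log-odds ratio.

\begin{theorem}\label{thm:maxinv} Let $\pi,\pi^*\in\wp$ have the same support $\Ss$.
\begin{enumerate}[(a)]
\item $\pi\sim\pi^*$ if and only if $\Delta_\pi(\gamma)=\Delta_{\pi^*}(\gamma)$ whenever both sides are defined.
\item Let $\{\gamma_k\}$ be a Schauder basis of $\Gam$ on which $\Delta_\pi$ and $\Delta_{\pi^*}$ are defined. If $\pi\sim\pi^*$, then $\Delta_\pi(\gamma_k)=\Delta_{\pi^*}(\gamma_k)$ for all $k$. The converse holds if the basis is finite, or if $\log(\varphi^*/\varphi)$ is essentially bounded on $\Ss$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, two equivalent members of $\reg$ have a bounded log-ratio of densities, so their functionals $\Delta$ have the same domain. Hence:

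\begin{corollary}\label{cor:rep} For $\pi,\pi^*\in\reg$, we have $\dep(\pi)=\dep(\pi^*)$ if and only if $(\Ss,\Delta_\pi)=(\Ss^*,\Delta_{\pi^*})$.
\end{corollary}

\subsection{The role of the basis}

Theorem~4.2 of \citet{Geenens23} states the converse in (b) for every basis and all of $\reg$. Its proof treats $\log(\varphi^*/\varphi)$ as an element of $L_\infty$, which membership of $\reg$ does not ensure. With no such condition, the statement is false.

\begin{example}\label{ex:counter} {\bf A basis which misses the dependence.} Let $\XX=\YY=\{0,1,2,\ldots\}$ and $\mu_\XX\{i\}=\mu_\YY\{i\}=2^{-i-1}$. List the cells of $\{1,2,\ldots\}^2$ as $(x_k,y_k)$, $k\ge1$. Take $\varphi^*\equiv1$ and
\[
\varphi(x_k,y_k)=C\exp(-2^k),\qquad\varphi(x,y)=C\ \text{ if }xy=0,
\]
where $C$ is the normalising constant. Both distributions have full support, and both belong to $\reg$ (use the rectangles $\XX\times\{0\}$ and $\{0\}\times\YY$ in Appendix~\ref{app:A}). Put
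\[
\eta_k=\delta_{(x_k,y_k)}-\delta_{(x_k,0)}-\delta_{(0,y_k)}+\delta_{(0,0)}.
\]
Then $\Delta_\pi(\eta_k)=-2^k$ and $\Delta_{\pi^*}(\eta_k)=0$, so $\pi\not\sim\pi^*$.

A measure with zero margins is determined by its masses at the cells $(x_k,y_k)$, and $\sum|c_k|\le\|\sum c_k\eta_k\|\le4\sum|c_k|$. Thus $(c_k)\mapsto\sum c_k\eta_k$ is an isomorphism of $\ell_1$ onto $\Gam$. If $\sigma$ is the right shift on $\ell_1$, then $I-\sigma/2$ is invertible, so the measures $\gamma_k=\eta_k-\eta_{k+1}/2$ form a Schauder basis of $\Gam$. In this basis,
\[
\Delta_\pi(\gamma_k)=-2^k+2^{k+1}/2=0=\Delta_{\pi^*}(\gamma_k)\qquad\text{for all }k.
\]
The coordinates do not distinguish $\pi$ from independence, whereas the functional $\Delta_\pi$ does. \qed
\end{example}

\section{Conclusion}\label{sec:ccl}

Any two distributions in $\wp$ with a common support can be reweighted to common margins, and this fact suffices to identify the classes of equal dependence. It needs no bound on the densities, no entropy condition and no assumption on the shape of the support. In particular, the conditions which \citet{Geenens23} inherits from \citet{Nussbaum93} play no part in the factorisation; we use them only to bound the factors.

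The argument does not say which margins can be combined with a given dependence. That is a separate question, for which the theory of scaling and $\mathcal I$-projections remains the appropriate tool.

\begin{thebibliography}{99}
\small\setlength{\itemsep}{0pt}

\bibitem[Arnold and Press(1989)]{Arnold89} Arnold, B.C. and Press, S.J. (1989), Compatible conditional distributions, \emph{J. Amer. Statist. Assoc.}, 84, 152--156.

\bibitem[Borwein and Lewis(1992)]{BL92} Borwein, J.M. and Lewis, A.S. (1992), Decomposition of multivariate functions, \emph{Canad. J. Math.}, 44, 463--482.

\bibitem[Csisz\'ar(1975)]{Csiszar75} Csisz\'ar, I. (1975), $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.}, 3, 146--158.

\bibitem[Eaves et al.(1985)]{Eaves85} Eaves, B.C., Hoffman, A.J., Rothblum, U.G. and Schneider, H. (1985), Line-sum-symmetric scalings of square nonnegative matrices, \emph{Math. Programming Study}, 25, 124--141.

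\bibitem[Edwards(1963)]{Edwards63} Edwards, A.W.F. (1963), The measure of association in a $2\times2$ table, \emph{J. Roy. Statist. Soc. Ser. A}, 126, 109--114.

\bibitem[Friedman et al.(2000)]{Friedman00} Friedman, J., Hastie, T. and Tibshirani, R. (2000), Additive logistic regression: a statistical view of boosting, \emph{Ann. Statist.}, 28, 337--407.

\bibitem[Geenens(2023)]{Geenens23} Geenens, G. (2023), Towards a universal representation of statistical dependence, arXiv:2302.08151.

\bibitem[Geenens et al.(2025)]{GKM25} Geenens, G., Kojadinovic, I. and Martini, T. (2025), The empirical discrete copula process, arXiv:2506.12316.

\bibitem[Holland and Wang(1987)]{Holland87} Holland, P.W. and Wang, Y.J. (1987), Dependence function for continuous bivariate densities, \emph{Comm. Statist. Theory Methods}, 16, 863--876.

\bibitem[Lin(2026)]{Lin26} Lin, Y.-Y. (2026), A Sklar-type decomposition for positive binary distributions and a Gibbs interpretation, arXiv:2610.12805.

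\bibitem[Mosteller(1968)]{Mosteller68} Mosteller, F. (1968), Association and estimation in contingency tables, \emph{J. Amer. Statist. Assoc.}, 63, 1--28.

\bibitem[Nussbaum(1993)]{Nussbaum93} Nussbaum, R.D. (1993), Entropy minimization, Hilbert's projective metric, and scaling integral kernels, \emph{J. Funct. Anal.}, 115, 45--99.

\bibitem[Osborne(1960)]{Osborne60} Osborne, E.E. (1960), On pre-conditioning of matrices, \emph{J. ACM}, 7, 338--345.

\bibitem[Osius(2004)]{Osius04} Osius, G. (2004), The association between two random elements: a complete characterization and odds ratio models, \emph{Metrika}, 60, 261--277.

\bibitem[R\"uschendorf and Thomsen(1993)]{RT93} R\"uschendorf, L. and Thomsen, W. (1993), Note on the Schr\"odinger equation and $I$-projections, \emph{Statist. Probab. Lett.}, 17, 369--375.

\bibitem[Schachermayer and Teichmann(2009)]{ST09} Schachermayer, W. and Teichmann, J. (2009), Characterization of optimal transport plans for the Monge--Kantorovich problem, \emph{Proc. Amer. Math. Soc.}, 137, 519--529.

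\bibitem[Yule(1912)]{Yule12} Yule, G.U. (1912), On the methods of measuring association between two attributes, \emph{J. Roy. Statist. Soc.}, 75, 579--652.

\end{thebibliography}

\appendix

\section{The regular class $\reg$}\label{app:A}

A distribution $\pi\in\wp$ belongs to the class $\reg$ of \citet[Appendix A]{Geenens23} when:
\begin{enumerate}[(1)]
\item $\varphi\le M$ a.e., for some $M<\infty$;
\item there are $c>0$ and finitely many measurable rectangles $E_i\times F_i$ of positive $\mu$-measure on which $\varphi\ge c$ a.e., such that the $E_i$ cover $\Ss_X$ and the $F_i$ cover $\Ss_Y$, up to null sets;\footnote{The original lists one finite family of rectangles for each margin. We have pooled the two.}
\item $\Ss$ is a countable union of measurable rectangles, on each of which $\varphi$ is essentially bounded away from $0$.
\end{enumerate}
We make no use of (3). The class is stable under reweighting by functions bounded away from $0$ and $\infty$.

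\begin{remark} Properties (D1)--(D3) are posited on all of $\wp$ in the original paper, but our proof applies even if $\dep$ is defined on $\reg$ only. It suffices to check that, for $\pi,\pi^*\in\reg$, every factor used is bounded away from $0$ and $\infty$. For the `if' part this is the second assertion of Theorem~\ref{thm:main}, whose proof does not involve $\dep$. For the `only if' part, let $s=a+b$ be given by Lemma~\ref{lem:balance}. Equality of the $X$-margins reads
\[
e^{2a(x)}\int\varphi(x,y)\,e^{b(y)}\diff\mu_\YY(y)=\int\varphi^*(x,y)\,e^{-b(y)}\diff\mu_\YY(y)\qquad\text{for a.e. }x\in\Ss_X.
\]
The integral on the left is at least $c\min_i\int_{F_i}e^b\diff\mu_\YY>0$. The right side is at most $M^*\int_{\Ss_Y}e^{-b}\diff\mu_\YY$. This is finite, because for each rectangle of $\pi^*$,
\[
c^*\int_{E_i^*}e^{-a}\diff\mu_\XX\int_{F_i^*}e^{-b}\diff\mu_\YY\le\int e^{-s}\diff\pi^*<\infty.
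\]
So $a$ is essentially bounded above on $\Ss_X$. Exchanging $(\pi,s)$ with $(\pi^*,-s)$ bounds it below, and exchanging $x$ with $y$ bounds $b$. \qed
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma \ref{lem:reweight}}

Let $\pi^*=\alpha\beta\pi$ and $\alpha_0=\min(\alpha,1)$. The measures
\[
\pi,\qquad\alpha_0\pi,\qquad\alpha_0\beta\pi,\qquad\alpha\beta\pi
\]
are non-zero and finite, since $\alpha_0\pi\le\pi$ and $\alpha_0\beta\pi\le\pi^*$. Each differs from the previous one by a positive factor depending on one variable. Normalise them and apply (D2) three times. \qed

\subsection*{Proof of Lemma \ref{lem:closed}}

After removing a null set from $\Ss$, we may assume that $s_n(x,y)=a_n(x)+b_n(y)\to s(x,y)$ at every point of $\Ss$. Call $x,x'\in\XX$ \emph{linked} if $a_n(x)-a_n(x')$ converges in $\R$. This is an equivalence relation with measurable classes, so at most countably many classes $C_1,C_2,\ldots$ have positive measure. Choose $x_i\in C_i$, and let $D_i$ be the set of $y$ for which $b_n(y)+a_n(x_i)$ converges in $\R$. The $D_i$ are measurable, and they are disjoint because distinct $x_i$ are not linked. Define measurable functions by
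\[
a(x)=\lim_n\big(a_n(x)-a_n(x_i)\big)\ \text{ on }C_i,\qquad
b(y)=\lim_n\big(b_n(y)+a_n(x_i)\big)\ \text{ on }D_i,
\]
and by $0$ elsewhere.

Any two points $x,x'$ of a section $\Ss^y=\{x:(x,y)\in\Ss\}$ are linked, since $a_n(x)-a_n(x')=s_n(x,y)-s_n(x',y)$. Hence, if $\mu_\XX(\Ss^y)>0$, then $\Ss^y\subseteq C_i$ for some $i$. For every $x\in\Ss^y$ we then have
\[
b_n(y)+a_n(x_i)=s_n(x,y)-\big(a_n(x)-a_n(x_i)\big)\longrightarrow s(x,y)-a(x),
\]
so that $y\in D_i$ and $s(x,y)=a(x)+b(y)$. By Fubini's theorem, the points $(x,y)\in\Ss$ with $\mu_\XX(\Ss^y)=0$ form a null set. \qed

\subsection*{Proof of Lemma \ref{lem:balance}}

For $s\in\As$, let
\[
J(s)=\int e^{s}\diff\pi+\int e^{-s}\diff\pi^*,\qquad m=\inf_{\As}J\le J(0)=2,
\]
and take $s_n\in\As$ with $J(s_n)$ finite and tending to $m$. Expanding the squares gives
\begin{align*}
\int\big(e^{s_n/2}-e^{s_k/2}\big)^2\diff\pi+\int\big(e^{-s_n/2}-e^{-s_k/2}\big)^2\diff\pi^*
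&=J(s_n)+J(s_k)-2J\Big(\frac{s_n+s_k}{2}\Big)\\
&\le J(s_n)+J(s_k)-2m,
\end{align*}
which tends to $0$ as $n,k\to\infty$. Therefore $e^{s_n/2}\to u$ in $L_2(\pi)$ and $e^{-s_n/2}\to v$ in $L_2(\pi^*)$, for some $u$ and $v$. As both distributions have support $\Ss$, both convergences hold $\mu$-a.e.\ on $\Ss$ along a subsequence. There $uv=1$, so the subsequence $s_n$ converges a.e.\ to the finite limit $s=2\log u$. By Lemma~\ref{lem:closed}, $s\in\As$, and $J(s)=\int u^2\diff\pi+\int v^2\diff\pi^*=m$.

Let $R$ be a measurable set of the form $A\times\YY$ or $\XX\times B$. For $t\in\R$ we have $s+t\one_R\in\As$, so
\[
0\le J(s+t\one_R)-J(s)=(e^t-1)\int_Re^s\diff\pi+(e^{-t}-1)\int_Re^{-s}\diff\pi^*.
\]
The derivative of the right side at $t=0$ must vanish. Thus $\int_Re^s\diff\pi=\int_Re^{-s}\diff\pi^*$ for every such $R$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

($\Leftarrow$) This is Lemma~\ref{lem:reweight}.

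($\Rightarrow$) By (D3), the supports agree. Take $s=a+b$ from Lemma~\ref{lem:balance}, and let $Z\in(0,\infty)$ be the common total mass of $e^s\pi$ and $e^{-s}\pi^*$. The distributions $e^s\pi/Z$ and $e^{-s}\pi^*/Z$ have the same margins, and by Lemma~\ref{lem:reweight},
\[
\dep(e^s\pi/Z)=\dep(\pi)=\dep(\pi^*)=\dep(e^{-s}\pi^*/Z).
\]
By (D1) they are equal, so $\pi^*=e^{2a}e^{2b}\pi$.

Finally, let $\pi,\pi^*\in\reg$ satisfy \eqref{eqn:equiv}. On each rectangle $E_i\times F_i$ of $\pi$ we have $c\,\alpha(x)\beta(y)\le\varphi^*(x,y)\le M^*$ a.e. By Fubini's theorem, this holds for some fixed $y\in F_i$ and a.e.\ $x\in E_i$, so $\alpha$ is essentially bounded on $E_i$. There are finitely many rectangles, so $\alpha$ is essentially bounded on $\Ss_X$, and likewise $\beta$ on $\Ss_Y$. Exchanging $\pi$ and $\pi^*$ bounds $1/\alpha$ and $1/\beta$. \qed

\subsection*{Proof of Proposition \ref{prop:exist}}

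Properties (D2) and (D3) are immediate. For (D1), suppose that $\pi^*=e^{a(x)+b(y)}\pi$ has the same margins as $\pi$. The bounded function $\psi(x,y)=\arctan a(x)+\arctan b(y)$ then has the same integral under both distributions, so
\[
\int\psi\,\big(e^{a+b}-1\big)\diff\pi=0.
\]
Both factors of the integrand have the sign of $a+b$, as $\arctan$ is odd and strictly increasing. Hence $a+b=0$ $\pi$-a.e., and $\pi^*=\pi$. \qed

\subsection*{Proof of Theorem \ref{thm:maxinv}}

Put $h=\log(\varphi^*/\varphi)$ on $\Ss$, so that $\pi\sim\pi^*$ means $h\in\As$.

(a) ($\Rightarrow$) Let $h=a+b$, and let $\gamma\in\Gam$ lie in both domains, so that $h\in L_1(|\gamma|)$. With $T_n(t)=\max(-n,\min(t,n))$, set $h_n=T_n(a)+T_n(b)$. Then $\int h_n\diff\gamma=0$, as $\gamma$ has zero margins. Also $h_n\to h$ and $|h_n|=|T_n(a)-T_n(-b)|\le|h|$. Dominated convergence gives $\int h\diff\gamma=0$.

($\Leftarrow$) Let $\nu=(1+|\log\varphi|+|\log\varphi^*|)^{-2}\pi$. This is a finite measure with support $\Ss$, and both logarithms belong to $L_2(\nu)$. The subspace $\As\cap L_2(\nu)$ is closed by Lemma~\ref{lem:closed}, since a sequence converging in $L_2(\nu)$ has a subsequence converging a.e. Write $h=s+r$, with $s$ in this subspace and $r$ orthogonal to it. The subspace contains the indicators of all measurable sets $A\times\YY$ and $\XX\times B$, so $\gamma=r\nu$ belongs to $\Gam$. By the Cauchy--Schwarz inequality, $\gamma$ lies in both domains. Therefore
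\[
0=\Delta_{\pi^*}(\gamma)-\Delta_\pi(\gamma)=\int hr\diff\nu=\int r^2\diff\nu,
\]
and $h=s\in\As$.

(b) The first claim is part of (a). For the converse, either hypothesis makes $\gamma\mapsto\int h\diff\gamma$ a continuous linear functional on all of $\Gam$. It vanishes on the basis, hence everywhere, and (a) applies. \qed

\end{document}
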